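# Corrupted contextual search with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual search with the pricing loss when up to $C$ of the $T$ agents are adversarially corrupted and the learner keeps only $S$ bits between rounds. The algorithms introduced with this model maintain a compact summary of the past, and their regret grows linearly in $C$. With unrestricted memory, regret $\tilde O(T^{2/3})$ against the best linear model in hindsight is attainable even when $C=T$.

We show that the gap is caused by memory. Already in dimension $O(\log T)$, every learner has regret $\Omega(C/(S^{1/3}+\log T))$, up to an additive constant. For $C=\Theta(T)$ the bound is tight: the minimax regret in this dimension is $\tilde\Theta(T/S^{1/3}+T^{2/3})$, so the optimal rate requires memory nearly linear in the horizon. The result is unconditional. It rests on a new memory lower bound for weak signals, which also shows that learning an $n$-bit noisy parity of bias $\varepsilon$ takes $\Omega(n/\varepsilon^2)$ bits or exponentially many samples.

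## 1 Introduction

We ask how much a learner must remember to perform *contextual search* with unreliable feedback. In each round, the learner sees a context $x_t\in\mathbb R^d$, whose value $\langle\theta^\star,x_t\rangle$ is set by a hidden vector $\theta^\star$. It submits a query $\omega_t$ and learns only on which side of the query the value lies.

The standard application is feature-based pricing [CLL16, LLV18]. The context describes an item, say a used car, and the query is its price. The feedback says whether the customer bought it. A price slightly below the customer's value gives up a little revenue, while a price slightly above it gives up the sale.

Krishnamurthy, Lykouris, Podimata, and Schapire [KLPS23] allowed $C$ of the agents to respond arbitrarily. They obtained pricing loss $O((C+1)d^3\,\mathrm{polylog}\,T)$ by cutting a set of candidate parameters, and absolute loss $O(\sqrt T+C)$ by gradient descent. Both algorithms store only $\mathrm{poly}(d,\log T)$ numbers, and both guarantees are vacuous when $C=\Theta(T)$. Their first open question asks for sublinear regret in that regime, measured against the best linear model in hindsight.

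This benchmark also loses revenue to corruptions, so the regret need not be linear in $C$. Indeed, exponential weights over a net of linear models achieves $\tilde O(d^{1/3}T^{2/3})$ for every $C$ [XW22]. However, it keeps either a weight for every model or a record of every round. For the absolute loss this is unnecessary. When that loss is measured against the values on which agents act, the feedback is a subgradient, so one stored vector gives regret $O(\sqrt T)$. One might hope for a similarly compact method for pricing.

In this paper, we rule out any such method and determine how the regret trades off against memory.

### 1.1 Our contributions

Our main result (Theorem 3.1) is that, in dimension $O(\log T)$, every learner with $S$ bits of memory has expected regret
$$\Omega\Big(\frac{C}{S^{1/3}+\log T}\Big)-1 .$$
The learner may know $\theta^\star$ and $C$, and may perform unlimited computation within a round. The hard inputs are drawn i.i.d., and a corruption lowers a value by at most $C/(4T)$.

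In this dimension, the guarantee of [KLPS23] is therefore within polylogarithmic factors of the best that a state of $\mathrm{poly}(d,\log T)$ bits allows. This holds at every corruption level, even against the ex-post benchmark. In any fixed dimension $d\ge4$, our bound loses only a factor $T^{O(1/d)}$.

We complement this with a restarting algorithm (Theorem 5.1) of regret $\tilde O(T(d^2/S)^{1/3}+d^{1/3}T^{2/3})$. For $C=\Theta(T)$ and logarithmic dimension, the two bounds match up to logarithmic factors. Regret $T^{1-\alpha}$ then takes $\tilde\Theta(T^{3\alpha})$ bits, for each $0<\alpha\le1/3$. Without contexts, $\tilde O(T^{1/3})$ bits already suffice for regret $\tilde O(T^{2/3})$.

The main technical step is a general lemma (Lemma 4.1). Suppose each observation carries information $\iota$ about a secret, in a direction that cannot be anticipated. We show that a learner then needs on the order of $1/\iota$ bits to make progress, even if the stream as a whole identifies the secret. The closest earlier argument scales with the inverse *amplitude* of the signal. In our instance the amplitude is about $\iota^{1/3}$, so that scaling would give the wrong exponent.

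As a by-product, learning an $n$-bit parity with bias $\varepsilon$ requires $\Omega(n/\varepsilon^2)$ bits or $2^{\Omega(n)}$ samples (Appendix C).

### 1.2 Related work

**Contextual search and corruptions.** Kleinberg and Leighton [KL03] analyzed posted pricing without contexts. The uncorrupted contextual problem was studied in [CLL16, LLV18, LPS21], and the corruption model of [KLPS23] comes from bandit learning [LML18]. Paes Leme, Podimata, and Schneider [PPS22] obtained $O(C+d\log(1/\varepsilon))$ for the $\varepsilon$-ball loss and $O(C+d\log T)$ for the absolute loss. For pricing, Gupta, Guruganesh, Paes Leme, and Schneider [GGPS25] obtained $O(Cd\log\log T)$, and later work separates the roles of $C$ and $T$ [KSCM26, CS26]. These guarantees are at least linear in $C$, and these works do not study memory.

**Competing with the best linear policy.** Xu and Wang [XW22] established the $T^{2/3}$ rate for arbitrary valuations. Learners that must output a linear policy face conditional running-time barriers [LPS20, HK25]. Our bound uses no complexity assumption and allows arbitrary pricing rules.

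**Learning with bounded memory.** Raz [Raz16, Raz17] proved that learning parities requires quadratic memory or exponentially many samples. Garg, Raz, and Tal [GRT18] generalized his method. The work closest to ours is that of Garg, Kothari, Liu, and Raz [GKLR21], who proved $\Omega(n^2/\varepsilon)$ for noisy parities and conjectured $\Omega(n^2/\varepsilon^2)$. Our bound has the conjectured dependence on $\varepsilon$, and exceeds theirs when $\varepsilon\ll1/n$.

We borrow two ideas from this line. One is to truncate at states that know too much, and the other is to test a trajectory against the posterior of one such state. Our addition is that the increments along a trajectory are nearly orthogonal. Hence $N$ useful observations make progress of order $\sqrt N$ rather than $N$.

Memory has also been studied for prediction with experts [SWXZ22, PR23]. The low-memory guarantees there depend polynomially on the number of experts, which is $T^{\Theta(d)}$ in our setting.

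## 2 Model

We use the protocol of [KLPS23] with a memory constraint. Logarithms are base two, and $\tilde O,\tilde\Theta$ hide powers of $\log T$.

### 2.1 Protocol

Let $\mathcal K$ be the Euclidean unit ball of $\mathbb R^d$. Nature fixes a ground truth $\theta^\star\in\mathcal K$. In each round $t=1,\dots,T$:

1. Nature reveals a unit vector $x_t\in\mathbb R^d$.
2. Nature privately selects a perceived value $\tilde v_t\in[0,1]$.
3. The learner posts $\omega_t\in[0,1]$. It observes $y_t=+1$ if $\omega_t\le\tilde v_t$, and $y_t=-1$ otherwise.

A round is *corrupted* if $\tilde v_t\ne\langle\theta^\star,x_t\rangle$, and at most $C$ rounds are corrupted. Nature may adapt to earlier rounds but does not see the learner's current randomness. Our lower bound uses sequences fixed in advance.

### 2.2 Memory-bounded learners

An *$S$-bit learner* has, after round $t$, a state $M_t$ in a set of at most $2^S$ elements. The state $M_0$ is fixed, and
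$$\omega_t=\pi_t(M_{t-1},x_t),\qquad M_t=U_t(M_{t-1},x_t,y_t).$$
The maps $\pi_t,U_t$ are arbitrary measurable functions. They may depend on $d,T,C$ and on a random seed. The seed, the round number, and the workspace used within a round are free.

### 2.3 Loss function and objective

Write $\mathrm{rev}(p,v)=\max\{p,0\}\cdot\mathbf 1\{p\le v\}$. The pricing loss in round $t$ is $\tilde v_t-\mathrm{rev}(\omega_t,\tilde v_t)$. Subtracting the total loss of the best linear model in hindsight gives the regret
$$R(T)=\sup_{\theta\in\mathcal K}\sum_{t=1}^T\mathrm{rev}(\langle\theta,x_t\rangle,\tilde v_t)-\sum_{t=1}^T\mathrm{rev}(\omega_t,\tilde v_t).$$

## 3 Periodic corruptions: construction and main guarantee

We state the lower bound and describe the instance here. The proof is in Section 4.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge4$, $T\ge2$, $1\le C\le T$, and $S\ge1$. For every $S$-bit learner, there is a fixed sequence with at most $C$ corrupted rounds on which*
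$$\mathbb E\,R(T)\ \ge\ \frac{c\,C}{d\,T^{42/(d-3)}\,S^{1/3}}-1 .$$
*If $d\ge42\log T+4$, there is such a sequence on which*
$$\mathbb E\,R(T)\ \ge\ \frac{c\,C}{S^{1/3}+\log T}-1 .$$

### 3.1 Design of the instance

This subsection is informal.

**How do corruptions make a new policy optimal?** Every true value is $1/2$. We slightly lower a small fraction of the values, so that all prices just below $1/2$ earn the same revenue. We then add a narrow bump to the revenue curve, as in [KL03]. The position of the bump is a secret linear function of the context, so a linear policy can follow it.

**Why can the learner not average its observations?** A single bump is correlated with the context, and a running average would eventually locate it. We therefore repeat the bump periodically and subtract its mean. The signals of different secrets become orthogonal, as in learning with errors [Reg09].

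**Where does the exponent come from?** Let the bumps cover about a $1/L$ fraction of the price range, and ignore logarithms. Since demand must decrease with price, their relative height is also about $1/L$. A learner that misses them loses $C/L$. A query hits a bump with probability $1/L$, and then sees a bit whose bias is $1/L$. It thus carries information $L^{-3}$, and we show that the learner needs $S\gtrsim L^3$.

### 3.2 Formal construction

Fix integers $2\le n\le d-2$ and $Q\ge2$ with $Q^{n-1}\ge T^{42}$, and a real number $L\ge400$. Define
$$B=nQ,\qquad w=\frac{C}{16T},\qquad b=\frac12-4w,\qquad h=\frac wB,\qquad a=\frac h{2L}.$$
Note that $b\ge1/4$.

**Contexts and secrets.** The set of secrets is $\Theta=\{1\}\times\{0,\dots,Q-1\}^{n-1}$. In each round, draw $r$ uniformly from $[0,1)^n$ and present the unit vector
$$x(r)=\tfrac1{\sqrt2}\big(1,\ r/\sqrt n,\ \sqrt{1-\|r\|^2/n},\ 0,\dots,0\big).$$
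The ground truth is $\theta^\star=e_1/\sqrt2$, so every true value is $1/2$.

**Perceived values.** Define the $1$-periodic functions
$$\Lambda(q)=\max\{0,\,1-L\cdot\mathrm{dist}(q,\mathbb Z)\},\qquad \psi=\Lambda-1/L .$$
The function $\psi$ is $L$-Lipschitz and satisfies $|\psi|\le1$, $\int_0^1\psi=0$, and $\int_0^1\psi^2\le1/L$.

Let $\chi$ equal $1$ on $[b+2w,b+3w]$, vanish outside $(b+w,b+4w)$, and interpolate linearly in between. Put $q(p)=(p-b-2w)/h$. The base demand is
$$D_0(p)=\begin{cases}1&p\le b,\\ b/p& b<p\le 1/2,\\ 0&p>1/2.\end{cases}$$
Under the secret $s$, we draw $\tilde v$ so that
$$\Pr(\tilde v\ge p\mid r)=D_s(p\mid r):=D_0(p)+a\,\chi(p)\,\psi\big(q(p)-s\cdot r\big).$$
Given $s$, the rounds are independent.

**Lemma 3.2.** *For every $s$ and $r$:*

1. *$D_s(\cdot\mid r)$ defines a distribution on $[b,1/2]$ with $\Pr(\tilde v\neq1/2)=C/(2T)$.*
2. *Every price $p$ has expected revenue at most $b+\frac a2\Lambda(q(p)-s\cdot r)$.*
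3. *Some $\theta_s\in\mathcal K$, depending only on $s$, has expected revenue at least $b+a/8$.*

*Proof.* On $[b,1/2]$, the slope of $D_0$ is $-b/p^2\le-1$. The perturbation has Lipschitz constant at most $a(L/h+1/w)\le1$ and vanishes at both ends of this interval. Thus $D_s$ is nonincreasing. Its only jump is at $1/2$, of size $2b=1-C/(2T)$.

The second claim follows from $pD_0(p)\le b$, $\psi\le\Lambda$, and $0\le p\chi(p)\le1/2$.

For the third, take $\theta_s=\sqrt2\,(b+2w,\ h\sqrt n\,s,\ 0,\dots,0)$. Since $h\sqrt n\|s\|\le hB=w\le1/16$, this vector lies in $\mathcal K$. Its price is $p=b+2w+h\,(s\cdot r)\in[b+2w,b+3w]$, for which $q(p)=s\cdot r$. Its expected revenue is therefore $b+ap\,\psi(0)\ge b+a/8$. ∎

## 4 Analysis

We first prove a statement about arbitrary streams of weak signals, and then apply it to the construction above.

### 4.1 A small state cannot accumulate weak signals

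In this subsection, $\Theta$ is any finite set. For functions $F,G$ on $\Theta$, let $\langle F,G\rangle=\mathbb E_sF(s)G(s)$ with $s$ uniform, and let $\|F\|^2=\langle F,F\rangle$. Products and inequalities of functions are pointwise.

A machine starts from a fixed state $M_0$ and receives observations $Z_1,\dots,Z_T$. Its state $M_t$ takes at most $2^S$ values and is a deterministic function of $(t,M_{t-1},Z_t)$.

Under a reference law $\mathbb P_0$, the conditional distribution of $Z_t$ given the past is $\nu_t(\cdot\mid M_{t-1})$. Under $\mathbb P_s$, it has density $z\mapsto1+g_z(s)$ with respect to that distribution, where $|g_z(s)|\le1$.

We assume that, for every $t$, every state $m$, and every $F:\Theta\to[-1,1]$, an observation $z\sim\nu_t(\cdot\mid m)$ satisfies
$$\Pr\big(|\langle F,g_z\rangle|>\kappa\big)\le\kappa,\tag{U}$$
$$\Pr\big(\|Fg_z\|^2>\iota\|F\|^2+\kappa\big)\le\kappa.\tag{W}$$
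Condition (U) says that the direction of the next signal is unpredictable. Condition (W) says that the signal is weak.

**Lemma 4.1.** *Suppose that (U) and (W) hold, that $T\ge20$ and $0<\kappa\le T^{-10}$, and that*
$$\iota\Big(\frac S{\log(1/\kappa)}+1\Big)\le\frac1{50}.\tag{1}$$
*Draw $s$ uniformly and run the machine under $\mathbb P_s$. For every $0\le t\le T$ and every function $H(m,s)\in[0,1]$,*
$$\mathbb E\,H(M_t,s)\le2\max_m\|H(m,\cdot)\|+2T^{-2}.$$

To prove this, we follow a truncated version of the likelihood ratio of each state. States of probability zero under $\mathbb P_0$ also have probability zero under every $\mathbb P_s$, and we ignore them.

**Definition 4.2 (Truncated likelihoods).** Let $\Gamma=T^3$ and $f_0=\bar f_0=1$. For $t\ge1$ and a state $m$, define the following function on $\Theta$:
$$\bar f_t(m)=\mathbb E_0\big[f_{t-1}(M_{t-1})(1+g_{Z_t})\ \big|\ M_t=m\big].$$
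Call $(t,m)$ *heavy* if $\|\bar f_t(m)\|>2$. In that case, set $f_t(m)=0$ and $\phi_{t,m}=\bar f_t(m)/\|\bar f_t(m)\|$. Otherwise, set $f_t(m)=\min\{\bar f_t(m),\Gamma\}$. The *increment* at time $j$ is the random function
$$u_j=f_{j-1}(M_{j-1})\,g_{Z_j}.$$

The definition gives
$$0\le f_t\le\Gamma,\qquad\|f_t\|\le2,\qquad 0\le\bar f_t\le2\Gamma,\qquad\|\bar f_t\|\le4.$$
Consequently $0\le\phi_{t,m}\le\Gamma$, $|u_j|\le\Gamma$, and $\|u_j\|\le2$. Each $\phi_{t,m}$ is a fixed function, which does not depend on the realized trajectory.

The first step expresses the likelihood of a state through the increments that lead to it.

**Lemma 4.3.** *For all $t,m$, we have $\bar f_t(m)\le1+\mathbb E_0\big[\sum_{j\le t}u_j\mid M_t=m\big]$.*

*Proof.* Fix $1\le j\le t$. Under $\mathbb P_0$, the state $M_t$ is conditionally independent of $(M_{j-1},Z_j)$ given $M_j$. Hence
$$\mathbb E_0[\bar f_j(M_j)\mid M_t]=\mathbb E_0[f_{j-1}(M_{j-1})+u_j\mid M_t]\le\mathbb E_0[\bar f_{j-1}(M_{j-1})+u_j\mid M_t].$$
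Summing over $j$ proves the claim. ∎

Next, we show that the increments rarely make much progress toward any heavy state. Bounded memory implies that few of them point in the right direction. Orthogonality implies that these few add up slowly.

**Lemma 4.4.** *There is an event $\mathcal G$ with $\mathbb P_0(\mathcal G^c)\le T^2\kappa$ on which, for every heavy pair $(t,m)$,*
$$\sum_{j\le t}\langle u_j,\phi_{t,m}\rangle\le\frac12 .$$

*Proof.* Put $\zeta=\kappa\Gamma^2\le T^{-4}$ and $N=\lfloor2S/\log(1/\kappa)\rfloor+2$. By (1), $\iota N\le1/25$. Let $\mathcal G$ be the event that all of the following hold:

- (i) $\|u_j\|^2\le4\iota+\zeta$ for every $j$.
- (ii) $|\langle u_i,u_j\rangle|\le\zeta$ for all $i<j$.
- (iii) For each heavy $(t,m)$, at most $N$ indices $j$ have $\langle u_j,\phi_{t,m}\rangle>\zeta$.

Condition on everything before time $j$, and write $f=f_{j-1}(M_{j-1})$. Applying (W) to $F=f/\Gamma$ shows that (i) fails at $j$ with conditional probability at most $\kappa$. Applying (U) to $F=u_if/\Gamma^2$ gives the same bound for each pair $i<j$ in (ii).

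For (iii), fix a heavy pair $(t,m)$ and apply (U) to $F=f\phi_{t,m}/\Gamma^2$. Given the past, each index $j$ satisfies the inequality in (iii) with probability at most $\kappa$. Any prescribed $N+1$ indices therefore all satisfy it with probability at most $\kappa^{N+1}$. There are at most $T2^S$ heavy pairs, and $T\kappa\le\sqrt\kappa$. Thus (iii) fails with probability at most
$$T2^S(T\kappa)^{N+1}\le T2^S\kappa^{(N+1)/2}\le T\kappa .$$
Altogether, $\mathbb P_0(\mathcal G^c)\le\big(2T+\binom T2\big)\kappa\le T^2\kappa$.

Now assume $\mathcal G$ holds. Let $J$ be the set of $j\le t$ with $\langle u_j,\phi_{t,m}\rangle>\zeta$, so that $|J|\le\min\{N,T\}$. Since $\|\phi_{t,m}\|=1$,
$$\sum_{j\le t}\langle u_j,\phi_{t,m}\rangle\le\Big\|\sum_{j\in J}u_j\Big\|+T\zeta\le\sqrt{4\iota N+T^2\zeta}+T\zeta .$$
The right side is at most $\sqrt{4/25+T^{-2}}+T^{-3}\le1/2$. ∎

It remains to check that the truncation discards little probability.

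*Proof of Lemma 4.1.* Let $(t,m)$ be heavy. Take the inner product of Lemma 4.3 with the nonnegative function $\phi_{t,m}$. Using Lemma 4.4 on $\mathcal G$, and $\|u_j\|\le2$ off $\mathcal G$, we get
$$2<\|\bar f_t(m)\|\le1+\tfrac12+2T\,\mathbb P_0(\mathcal G^c\mid M_t=m).$$
Thus $\mathbb P_0(\mathcal G^c\mid M_t=m)>1/(4T)$. Summing over the heavy states at time $t$ gives
$$\mathbb P_0\big((t,M_t)\text{ is heavy}\big)\le4T\,\mathbb P_0(\mathcal G^c)\le4T^{-7}.$$

Let $\mu_t=\mathbb E_0\langle f_t(M_t),1\rangle$, so that $\mu_0=1$. Since $1+g_z(s)$ is a probability density in $z$, we have $\mathbb E_0\langle\bar f_t(M_t),1\rangle=\mu_{t-1}$.

Passing from $\bar f_t$ to $f_t$ loses mass in two ways. Heavy states lose at most $4\cdot4T^{-7}$, because $\|\bar f_t\|\le4$. At the other states, the inequality $\max\{x-\Gamma,0\}\le x^2/(4\Gamma)$ shows that the cap loses at most $1/\Gamma$. Hence $\mu_{t-1}-\mu_t\le2T^{-3}$, and so $\mu_t\ge1-2T^{-2}$.

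Finally, induction on $t$ using $1+g_z\ge0$ gives
$$\mathbb P_s(M_t=m)\ \ge\ \mathbb P_0(M_t=m)\,f_t(m)(s).$$
The right side, summed over $m$ and averaged over $s$, equals $\mu_t$. Since $0\le H\le1$,
$$\mathbb E\,H(M_t,s)\le\mathbb E_0\langle f_t(M_t),H(M_t,\cdot)\rangle+(1-\mu_t).$$
Cauchy–Schwarz and $\|f_t\|\le2$ complete the proof. ∎

### 4.2 Proof of Theorem 3.1

We return to the instance of Section 3.2 and set $\kappa=T^{-10}$. The learner chooses its price after seeing the context, so we need orthogonality at all prices simultaneously. The next lemma provides this, and is proved in Appendix A.

**Lemma 4.5.** *Suppose $400\le L\le T$. Let $\xi:\mathbb R\to[-1,1]$ be $1$-periodic and $2L$-Lipschitz, with mean zero. For every $F:\Theta\to[-1,1]$,*
$$\Pr_r\Big(\sup_{q\in\mathbb R}\big|\mathbb E_s\,F(s)\,\xi(q-s\cdot r)\big|>\kappa\Big)\le\kappa .$$

We first bound the regret for an arbitrary choice of $n$ and $Q$.

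**Proposition 4.6.** *Let $n,Q,B$ be as in Section 3.2, and set*
$$L=\max\Big\{400,\ \Big(\frac S{B^2\log T}\Big)^{1/3}\Big\}.$$
*For every $S$-bit learner, some fixed sequence with at most $C$ corruptions has $\mathbb E\,R(T)\ge\frac C{512\,BL}-1$.*

*Proof.* Regret is nonnegative on an uncorrupted sequence, so we may assume $C>512BL$. This implies $T\ge L\ge400$. Since $B\ge(n-1)\log Q\ge42\log T$, it also implies $C\ge6\ln T$.

Draw $s$ uniformly and generate the rounds as in Section 3.2. This distribution does not depend on the learner's seed, so we fix the seed for now.

**Verifying (U) and (W).** The observation is $Z_t=(r_t,\omega_t,y_t)$. Under $\mathbb P_0$, perceived values follow $D_0$. For $z=(r,p,y)$ we then have
$$g_z(s)=\lambda(z)\,\psi\big(q(p)-s\cdot r\big),$$
where $\lambda(z)=0$ if $\chi(p)=0$. Otherwise,
$$\lambda(z)=\frac{a\chi(p)}{D_0(p)}\ \text{ if }y=+1,\qquad \lambda(z)=-\frac{a\chi(p)}{1-D_0(p)}\ \text{ if }y=-1.$$
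When $\chi(p)>0$, we have $D_0(p)\ge1/2\ge2w$ and $1-D_0(p)=(p-b)/p\ge2w$. Hence
$$|\lambda(z)|\le\frac a{2w}=\frac1{4BL}.$$

Lemma 4.5 with $\xi=\psi$ now gives (U). Next, apply the lemma to $F^2$ and $\xi=\psi^2-\int_0^1\psi^2$. With probability at least $1-\kappa$,
$$\|Fg_z\|^2\le\lambda(z)^2\Big(\frac{\|F\|^2}L+\kappa\Big).$$
So (W) holds with $\iota=1/(16B^2L^3)$. By the choice of $L$, we have $\iota S/\log(1/\kappa)\le1/160$ and $\iota\le1/160$. This proves (1).

**Bounding the learner's revenue.** Fix a round $t$, and define
$$H(m,s)=\mathbb E_r\,\Lambda\big(q(\pi_t(m,x(r)))-s\cdot r\big)\in[0,1].$$
Lemma 4.5 with $F=1$ and $\xi=\psi$ gives
$$\|H(m,\cdot)\|^2\le\mathbb E_sH(m,s)\le1/L+2\kappa.$$
By Lemma 4.1,
$$\mathbb E\,H(M_{t-1},s)\le2\sqrt{1/400+2\kappa}+2T^{-2}\le1/8 .$$
The vector $r_t$ is independent of $(M_{t-1},s)$. By Lemma 3.2, the learner therefore earns at most $b+a/16$ in expectation in round $t$, while $\theta_s$ earns at least $b+a/8$. Summing over rounds and averaging over the seed,
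$$\mathbb E\,R(T)\ge\frac{aT}{16}=\frac C{512\,BL}.$$

**Enforcing the budget.** The number of corrupted rounds is binomial with mean $C/2$. By the Chernoff bound, it exceeds $C$ with probability at most $e^{-C/6}\le1/T$. Since $R(T)\le T$, these sequences contribute at most $1$ to the expectation. The remaining sequences contribute at least $C/(512BL)-1>0$, so one of them has at least this expected regret. ∎

*Proof of Theorem 3.1.* For the first bound, take $n=d-2$ and $Q=\lceil T^{42/(d-3)}\rceil$. Then $B\le2d\,T^{42/(d-3)}$ and $L\le400\,S^{1/3}$.

For the second, take $n=\lceil42\log T\rceil+1$ and $Q=2$. Then $B\le88\log T$, and
$$BL=\max\big\{400B,\ (BS/\log T)^{1/3}\big\}=O(\log T+S^{1/3}).$$
Both claims now follow from Proposition 4.6. ∎

## 5 Restarting algorithm

We now show that the exponent $1/3$ cannot be improved. The algorithm stores recent rounds until its memory is full, runs exponential weights on them, and then starts over. Its ingredients are standard: EXP4 [ACFS02] with implicit exploration [Neu15], over a net of marked-down linear policies as in [XW22]. It is not computationally efficient. Its purpose is to certify that the lower bound is tight in the model of Section 2.2.

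Let $\mathcal N\subset\mathcal K$ be a $(1/T)$-net of $\mathcal K$ of size at most $(3T)^d$. Define
$$\Delta=d\log(3T),\qquad W=\min\{T,\lfloor S/(2\Delta)\rfloor\},\qquad k=\lceil(W/\Delta)^{1/3}\rceil,\qquad\eta=\sqrt{\Delta/(kW)}.$$

**Algorithm 1.** Split time into blocks of $W$ rounds. At the start of each block, erase the memory and give each $\theta\in\mathcal N$ weight one. In round $t$:

1. Round $x_t$ to a nearest $\bar x_t\in\mathcal N$.
2. Let $\theta$ recommend the largest price $p_t(\theta)\in\{0,\frac1k,\dots,\frac{k-1}k\}$ that is at most $\langle\theta,\bar x_t\rangle-2/T$. If there is none, it recommends $0$.
3. Let $P_t(p)$ be the fraction of the weight that recommends $p$, and post $\omega_t\sim P_t$.
4. With $\ell_t(p)=1-\mathrm{rev}(p,\tilde v_t)$, put $\hat\ell_t(p)=\ell_t(p)\mathbf 1\{\omega_t=p\}/(P_t(p)+\eta)$. Multiply the weight of each $\theta$ by $\exp(-\eta\hat\ell_t(p_t(\theta)))$.

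Only the triples $(\bar x_t,\omega_t,y_t)$ of the current block are stored. The weights are recomputed from them in each round.

**Theorem 5.1.** *For every $S\ge1$, there is an $S$-bit learner that, against any adaptive nature and for any $C$, satisfies*
$$\mathbb E\,R(T)=O\Big(T\,(\Delta^2/S)^{1/3}+\Delta^{1/3}T^{2/3}\Big).$$

The proof is in Appendix B. Combining the two theorems gives the trade-off.

**Corollary 5.2.** *Let $C=\Theta(T)$ and $42\log T+4\le d\le\mathrm{polylog}\,T$. For every $S\ge1$, the minimax expected regret of $S$-bit learners is*
$$\tilde\Theta\big(T/S^{1/3}+T^{2/3}\big).$$

*Proof.* Theorem 5.1 gives the upper bound, and Theorem 3.1 gives the first term of the lower bound. The second term is the $\Omega(T^{2/3})$ bound of [KL03], which holds for arbitrary values in $[0,1]$ against the best fixed price, with no memory limit. To embed it, take $\theta^\star=0$ and $x_t=e_1$. Play their instance in the first $C$ rounds and leave the rest uncorrupted. ∎

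## 6 Conclusion

We showed that a pricing algorithm can reduce the cost of corruptions by a polynomial factor only if it has polynomially large memory. When a constant fraction of agents is corrupted, attaining the optimal regret takes about as much memory as recording the entire interaction.

Two gaps remain. First, for $C=o(T)$ we have no matching algorithm at intermediate memory sizes, and it is natural to ask whether $\tilde O(C/S^{1/3}+C^{2/3}+1)$ is attainable in logarithmic dimension. Second, in high dimension the memory terms of our bounds differ by a factor $\tilde O(d^{2/3})$. A related factor $n$ separates Appendix C from the conjecture of [GKLR21]. Progress on both may require a version of Lemma 4.1 that lets the likelihood grow exponentially before truncation.

## A Proof of Lemma 4.5

Distinct $s,s'\in\Theta$ have the same nonzero first coordinate, so they are linearly independent integer vectors. For integers $(j,j')\ne(0,0)$, it follows that
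$$\mathbb E_r\,e^{2\pi i(js+j's')\cdot r}=0.$$
Hence $s\cdot r$ and $s'\cdot r$ are independent and uniform modulo one.

Write $X_q=\mathbb E_sF(s)\xi(q-s\cdot r)$. Since $\xi$ has mean zero, the cross terms in $\mathbb E_rX_q^2$ vanish, and $\mathbb E_rX_q^2\le1/|\Theta|$. For fixed $q$, Chebyshev's inequality gives
$$\Pr(|X_q|>\kappa/2)\le\frac4{\kappa^2|\Theta|}.$$

The map $q\mapsto X_q$ is $1$-periodic and $2L$-Lipschitz. Take $\lceil2L/\kappa\rceil\le3L/\kappa$ equally spaced points in one period. If $|X_q|\le\kappa/2$ at all of them, then $|X_q|\le\kappa$ everywhere. The failure probability is therefore at most
$$\frac{12L}{\kappa^3|\Theta|}\le\frac{12\,T^{31}}{T^{42}}\le T^{-10}=\kappa .\qquad∎$$

## B Proof of Theorem 5.1

If $S<4\Delta^2$ or $T<\Delta$, the bound follows from $R(T)\le T$. Otherwise, we use Algorithm 1. In this case $W\ge\Delta$ and $W\ge\min\{T,S/(4\Delta)\}$.

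**Memory.** Since $k\le T$, a stored triple takes at most $2k(3T)^d\le2^{2\Delta}$ values. The round number determines how many triples are stored. There are thus at most $2^{2\Delta W}\le2^S$ states.

**Discretization.** Fix $\theta'\in\mathcal K$, and let $\theta\in\mathcal N$ be nearest to it. Then $|\langle\theta,\bar x_t\rangle-\langle\theta',x_t\rangle|\le2/T$. With $u=\max\{0,\langle\theta',x_t\rangle\}$, we get
$$u-4/T-1/k\le p_t(\theta)\le u.$$
So $\theta$ sells whenever $\theta'$ does. Its total revenue is smaller by at most $4+T/k$.

**Regret within a block.** All sums over $t$ below range over one block. Put $\hat A(\theta)=\sum_t\hat\ell_t(p_t(\theta))$ and $A(\theta)=\sum_t\ell_t(p_t(\theta))$. Since $\ln|\mathcal N|\le\Delta$, the exponential-weights inequality for nonnegative losses gives
$$\sum_{t,p}P_t(p)\hat\ell_t(p)-\min_\theta\hat A(\theta)\le\frac\Delta\eta+\frac\eta2\sum_{t,p}P_t(p)\hat\ell_t(p)^2 .$$

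Let $\mathbb E_t$ denote expectation over $\omega_t$, given the past and nature's current choices. Direct computation gives
$$\mathbb E_t\sum_pP_t(p)\hat\ell_t(p)\ge\mathbb E_t\,\ell_t(\omega_t)-\eta k,\qquad\mathbb E_t\sum_pP_t(p)\hat\ell_t(p)^2\le k .$$

For a recommended price $p$, abbreviate $P=P_t(p)>0$ and $\ell=\ell_t(p)$. Using $e^x\le1/(1-x)$ for $x<1$,
$$\mathbb E_t\,e^{\eta\hat\ell_t(p)}=1-P+Pe^{\eta\ell/(P+\eta)}\le1+\frac{P\eta\ell}{P+\eta-\eta\ell}\le e^{\eta\ell}.$$
Thus $\mathbb E\,e^{\eta(\hat A(\theta)-A(\theta))}\le1$ for each $\theta$. Summing over $\theta$ and applying Jensen's inequality gives $\mathbb E\max_\theta(\hat A(\theta)-A(\theta))\le\Delta/\eta$.

The expected regret against $\mathcal N$ in one block is therefore at most
$$2\Delta/\eta+\tfrac32\eta kW\le4\sqrt{kW\Delta}.$$

**Summing over blocks.** There are at most $2T/W$ blocks, so
$$\mathbb E\,R(T)\le8T\sqrt{k\Delta/W}+T/k+4=O\big(T(\Delta/W)^{1/3}\big).$$
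Substituting the lower bound on $W$ proves the theorem. ∎

## C Extension to noisy parities

A secret $s\in\{0,1\}^n$ is drawn uniformly. Each sample is a pair $(\alpha,\beta)$, where $\alpha\in\{0,1\}^n$ is uniform and $\beta=\alpha\cdot s\bmod2$ with probability $1/2+\varepsilon$.

**Theorem C.1.** *Let $0<\varepsilon\le1/20$, and let $n$ be sufficiently large. A one-pass algorithm with at most $n/(1200\varepsilon^2)$ bits of memory and at most $2^{n/30}$ samples outputs $s$ with probability $2^{-\Omega(n)}$.*

*Proof.* Fix the algorithm's seed, and set $T=\lfloor2^{n/30}\rfloor$ and $\kappa=2^{-n/3}$. Under $\mathbb P_0$, let $(\alpha,\beta)$ be uniform. Then
$$g_{\alpha,\beta}(s)=2\varepsilon(-1)^{\alpha\cdot s+\beta}.$$
Condition (W) holds with $\iota=4\varepsilon^2$. For $|F|\le1$, Parseval's identity gives $\mathbb E\langle F,g_{\alpha,\beta}\rangle^2\le2^{-n}=\kappa^3$, so (U) follows from Markov's inequality. Condition (1) holds because
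$$4\varepsilon^2(3S/n+1)\le1/100+1/100.$$

Apply Lemma 4.1, with $H(m,s)$ the indicator that the final state $m$ outputs $s$. Since $\|H(m,\cdot)\|\le2^{-n/2}$, the success probability is at most $2\cdot2^{-n/2}+2T^{-2}$. ∎
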